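# Balanced Neighborhood Smoothing for Graphons: Berry–Esseen Bounds and Root-$n$ Edge-Wise Confidence Intervals without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for one edge probability in a graphon model with $n$ vertices and sparsity factor $\rho$. Aalipur and Kilby obtained Gaussian intervals for dense graphs by averaging $h=o(n^{2/3})$ edges, assuming two-hop identifiability and separation between blocks. We remove both assumptions and allow any diverging expected degree. With a new choice of neighbors, the same average gives an observable interval whose coverage error is $O\{(h\rho)^{-1/2}+h/n\}$. This order is optimal among neighborhood rules that keep the averaged edges conditionally independent.

We then dispense with undersmoothing. A second interval has asymptotically exact coverage and width of order $\sqrt{\rho/n}$. Its asymptotic variance can be brought arbitrarily close to the information bound of an oracle who knows the graphon and all other latent positions. If the lower Lipschitz condition on graphon slices is also dropped, the first result survives at the cost of one logarithm, which is necessary. The sharpest results use a Bayesian pilot estimator for which no polynomial-time algorithm is claimed.

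## 1. Introduction

In a graphon model, each vertex carries a hidden position $\xi_i$, and two vertices are joined with probability $P_{ij}=\rho f(\xi_i,\xi_j)$. The data contain a single binary observation with mean $P_{ij}$, so an informative interval for this number must borrow from other pairs. In a protein interaction network, for example, such an interval indicates whether an unrecorded interaction is improbable or merely uncertain.

Estimation of the whole matrix is well understood. For dense Lipschitz graphons the minimax mean squared error is of order $\log n/n$ (Gao, Lu and Zhou, 2015), and Klopp, Tsybakov and Verzelen (2017) treat sparse graphs. Polynomial-time methods include neighborhood smoothing (Zhang, Levina and Zhu, 2017) and singular value thresholding (Xu, 2018).

Distributional results are more restrictive. Xie and Xu (2023) estimate latent positions efficiently in finite-rank dot product graphs. Tang and Cape (2025) allow infinite rank and obtain normal limits for spectral embeddings of fixed dimension under eigengap conditions. Sadhukhan, Paul and Dwivedi (2024) prove an entrywise normal limit under homoskedastic noise. For a square Lipschitz model with scalar factors, it permits averaging $o(n^{1/3})$ entries.

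The closest work is that of Aalipur and Kilby (2026), abbreviated AK. They select $h$ neighbors of $i$ after deleting vertex $j$, and average the edges from these neighbors to $j$. For $\rho=1$, their Corollary 4.8 bounds the Kolmogorov distance between the standardized error and the normal law by
$$
C\left\{h^{-1/2}+\frac{h^{3/2}}n+\sqrt{\frac{h\log n}n}+n^{-c}\right\}.\tag{1.1}
$$
Their Theorem 4.9 and Corollary 4.12 deduce Gaussian intervals for $C_0\log n\le h=o(n^{2/3})$, whose width is of larger order than $n^{-1/3}$. They reach $h=o(n)$ only on blocks where all connection profiles coincide. Their argument localizes each neighbor through two-hop counts, which requires quantitative identifiability within blocks and separation across them.

Our argument does not localize individual neighbors. We compare a pilot predictor with the best predictor that knows $f$. We then show that revealing the positions of a small fraction of the vertices hardly changes that predictor. The revealed positions supply the identifiability needed in the proofs, although the procedure never sees them.

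There are three contributions.

1. **Berry–Esseen bounds over the full range.** Without identifiability or separation, a balanced neighborhood average is asymptotically normal whenever $h\rho\to\infty$ and $h=o(n)$. We also bound the coverage error of an observable interval (Theorem 4.2).
2. **Root-$n$ intervals.** Under the same assumptions, an interval of width $O_{\mathbb P}(\sqrt{\rho/n})$ has asymptotically exact coverage whenever $n\rho\to\infty$. It needs no bandwidth and no model constants (Theorem 4.3).
3. **Matching lower bounds.** We show that the variance approached by this interval, the orders of the widths, and the order of the two-sided approximation error cannot be improved (Theorem 4.4).

**Table 1.** Guarantees under blockwise regularity.

| | AK | This paper |
|---|---|---|
| Two-hop identifiability and block separation | required | not required |
| Expected degree | of order $n$ | any diverging sequence |
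| Neighborhood size | $C_0\log n\le h=o(n^{2/3})$ | $1/\rho\ll h\ll n$ |
| Width for dense graphs | $\gg n^{-1/3}$ | $O_{\mathbb P}(n^{-1/2})$ |
| No lower Lipschitz bound | not covered | $1/\rho\ll h\ll n/\log(n\rho)$ |

Several tools are borrowed. Bounding predictive risk by the divergence from a mixture follows Yang and Barron (1999), and Lemma 3.2 adapts an argument of Haussler and Opper (1997). Differentiating information in the sampling rate is the area theorem of coding theory (Ashikhmin, Kramer and ten Brink, 2004). Revealing a few hidden variables as a proof device appears in Montanari (2008). Studentizing across groups follows Ibragimov and Müller (2010). Matching on predicted values is related to the prognostic scores of Hansen (2008).

## 2. Model and inferential procedure

### 2.1 Graphon model and assumptions

Let $n\ge4$, let $\xi=(\xi_1,\dots,\xi_n)$ have independent uniform coordinates on $[0,1]$, and let $f$ be symmetric and measurable. Given $\xi$, the edges $A_{kl}$, $k<l$, are independent Bernoulli variables with means
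$$P_{kl}=\rho f(\xi_k,\xi_l).$$
Both $f$ and $\rho=\rho_n\in(0,1]$ are unknown. The target is $P_{ij}$ for a deterministic pair $i\ne j$.

**Assumption A (Blockwise Lipschitz continuity).** Up to endpoints, $[0,1]$ is partitioned into open intervals $I_1,\dots,I_K$. For $u,u'$ in the same block and all $v$, we have $|f(u,v)-f(u',v)|\le L|u-u'|$.

**Assumption B (Nondegeneracy).** For some $\delta>0$, we have $\delta\le f\le1-\delta$.

**Assumption C (Flat or smooth blocks).** There is $c_0>0$ such that every block is of one of two types. On a *flat* block, $f(u,\cdot)$ does not depend on $u$. On a *smooth* block, $\|f(u,\cdot)-f(u',\cdot)\|_{L^2}\ge c_0|u-u'|$.

Assumptions A and C together are AK's Assumption 2.1, and B is their Assumption 2.2. Our main results do not use their Assumption 2.3, which imposes identifiability and separation. Profiles from different blocks may therefore touch, cross or coincide.

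For example, a $C^1$ graphon with $\partial_uf(u,\cdot)\ne0$ for every $u\in[0,1]$ satisfies A and C once the blocks are short enough. This includes $\frac12+\frac14\cos2\pi(u-v)$, for which no partition meets all of AK's assumptions.

### 2.2 Folds and the pilot predictor

Fix an integer $b\ge2$. Draw $t$ uniformly from $[t_0,t_1]=[(b-1)/b^2,\,1/b]$, and give every vertex pair $e$ an independent uniform mark $U_e\in[0,1]$. Define disjoint folds
$$F_a=\{e\ne\{i,j\}:\ 0\le U_e-(a-1)/b<t\},\qquad a=1,\dots,b.$$

Let $\varpi(k)\propto(1+|k|)^{-2}$ on $\mathbb Z$, let $\Gamma=\{1/n^2,2/n^2,\dots,1\}$, and let $(\phi_p)_{p\ge0}$ be the orthonormal cosine basis on $[0,1]$. Construct a random graphon as follows.

1. Draw $K',M,r$ as independent copies of $1+|k|$ with $k\sim\varpi$. Draw $\rho'$ and $K'-1$ cut points independently and uniformly from $\Gamma$.
2. On each product of two of the resulting intervals, rescaled to the unit square, form $n^{-1}\sum_{0\le p,q<M}k_{pq}\,\phi_p\otimes\phi_q$ with independent $k_{pq}\sim\varpi$.
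3. Symmetrize, truncate to $[1/(2r),1-1/(2r)]$, and call the result $f'$.

Let $\mathbb M$ be the marginal law of a graph generated from $\rho'f'$. The pilot from fold $a$ is
$$Q^{(a)}_e=\mathbb M(A_e=1\mid A_{e'},\ e'\in F_a),\qquad e\notin F_a.$$
The prior only defines a statistic. All guarantees below hold under the true $(f,\rho)$.

### 2.3 Two statistics for edge-wise inference

**Definition 2.1 (Balanced neighborhood average).** Take $b=2$, $Q=Q^{(1)}$ and $1\le h\le n-2$. The *candidates* are
$$\mathcal C=\{k\ne j:\{k,j\}\notin F_1\},$$
so $i\in\mathcal C$. Sort them by $Q_{kj}$, breaking ties at random. A candidate is *interior* if it has at least $h$ candidates on each side.

If $i$ is interior, consider the $h+1$ sets formed by its $s$ immediate predecessors and $h-s$ immediate successors, $0\le s\le h$. Let $\mathcal N$ be the first of these whose average of $Q_{kj}$ is closest to $Q_{ij}$. Otherwise, draw an $h$-set $\mathcal N$ uniformly from $\mathcal C\setminus\{i\}$, or from $[n]\setminus\{i,j\}$ if $|\mathcal C|\le h$. Set
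$$\tilde P_{ij}=\frac1h\sum_{k\in\mathcal N}A_{kj},\qquad V_{ij}=\frac1{h^2}\sum_{k\in\mathcal N}P_{kj}(1-P_{kj}).$$

This is AK's statistic with a different neighborhood. Only the mean of the neighbors' probabilities needs to be close to $P_{ij}$.

**Definition 2.2 (Fold average).** Let $\hat\rho$ be the observed edge density, and let $Z_1,\dots,Z_b$ be independent standard normal variables. Put
$$R_a=Q^{(a)}_{ij}+\sqrt{\frac{\hat\rho}{bn}}\,Z_a,\qquad \hat P_{ij}=\frac1b\sum_aR_a,\qquad \hat s^2=\frac{\sum_a(R_a-\hat P_{ij})^2}{b(b-1)}.$$
The small normal perturbation prevents a degenerate limit where $f$ is locally constant.

### 2.4 Notation and conventions

Write $\nu=n\rho$ and $\gamma_n=\sqrt{\rho/n}$. Set $\Lambda=1$ when Assumption C is imposed, and $\Lambda=\log(e+\nu)$ otherwise. We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{kl}(p,q)$ for its Bernoulli version, and $\mathrm{MI}$ for mutual information. Recall that $(\sqrt p-\sqrt q)^2\le\mathrm{kl}(p,q)$.

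Unless stated otherwise, constants $C,c$ depend only on the partition and on $L,\delta,c_0,b$. Limits are taken with $f$ fixed. Probabilities include the latent positions and all auxiliary randomization.

## 3. Information bounds, risk, and linearization

The first lemma measures the cost of not knowing the graphon. Let $\mathbb P_A$ be the true law of $A$.

**Lemma 3.1 (Divergence from the mixture).** Under A and B, $\mathrm{KL}(\mathbb P_A\|\mathbb M)\le Cn$. For fixed $f$, this divergence is $o(n)$, uniformly in $\rho$.

The second concerns one vertex whose potential neighbors have known positions. Let $X$ consist of $\xi_1,\dots,\xi_m$ and the edges from these vertices to a further vertex $0$, each observed independently with probability $s$. Put $J_s(m)=\mathrm{MI}(\xi_0;X)$ and $\lambda=1+sm\rho$.

**Lemma 3.2 (Information about one position).** Under A and B, $J_s(m)\le\frac12\log\lambda+C$. If C also holds and $\kappa$ is the total length of the smooth blocks, then
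$$\left|J_s(m)-\tfrac\kappa2\log\lambda\right|\le C.$$
In that case, given that $\xi_0$ lies in a specified smooth block, its posterior mean has mean squared error at most $C/\lambda$.

Under Assumption C, the logarithms cancel when information is compared at two sampling rates. This gives a risk bound without a logarithmic factor.

**Theorem 3.3 (Pilot risk).** Under A and B,
$$\mathbb E\Big(\sqrt{Q^{(a)}_{ij}}-\sqrt{P_{ij}}\Big)^2\le\frac{C\Lambda}n.$$

To identify the leading error, let $\dot f(u,v)=\partial_uf(u,v)$, with value zero where the derivative does not exist. Define
$$\mathcal I(u)=\int_0^1\frac{\dot f^2}{f(1-\rho f)}(u,v)\,dv,\qquad g(u,v)=\frac{\dot f(u,v)}{\mathcal I(u)},$$
with $g(u,\cdot)=0$ on flat blocks. By Fubini's theorem and dominated convergence, $u\mapsto f(u,\cdot)$ is differentiable in $L^2$ at almost every $u$. Hence $c_0^2\le\mathcal I\le C$ almost everywhere on smooth blocks. The score of vertex $k$ in fold $a$ is
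$$S^{(a)}_k=\sum_{l:\{k,l\}\in F_a}\frac{\dot f}{f(1-\rho f)}(\xi_k,\xi_l)\,(A_{kl}-P_{kl}).$$

**Theorem 3.4 (Linear expansion).** Under A–C, if $\nu\to\infty$, then
$$Q^{(a)}_{ij}=P_{ij}+\Xi_a+o_{\mathbb P}(\gamma_n),\qquad \Xi_a=\frac{g(\xi_i,\xi_j)S^{(a)}_i+g(\xi_j,\xi_i)S^{(a)}_j}{tn}.$$

## 4. Distributional bounds and edge-wise inference

### 4.1 Normal approximation for the neighborhood average

For a random variable $T$, define
$$d_1(T)=\sup_x|\mathbb P(T\le x)-\Phi(x)|,\qquad d_2(T)=\sup_{x\ge0}|\mathbb P(|T|\le x)-2\Phi(x)+1|.$$
We consider AK's normalization and a second one that involves only the target:
$$T_V=\frac{\tilde P_{ij}-P_{ij}}{\sqrt{V_{ij}}},\qquad T_P=\frac{\sqrt h\,(\tilde P_{ij}-P_{ij})}{\sqrt{P_{ij}(1-P_{ij})}}.$$

Definition 2.1 makes sense for any $t\le1/2$ and any $[0,1]$-valued pilot computed from the first fold. Call the pilot *equivariant* if it commutes in law with relabeling of the vertices. Let $\mathbb E_*$ refer to the symmetric experiment in which $\{i,j\}$ may enter $F_1$ like any other pair.

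**Proposition 4.1 (From pilot risk to normal approximation).** Assume only B, and use an equivariant pilot. Put
$$\ell=\frac1{n-1}\sum_{k\in\mathcal C}\big(\sqrt{Q_{kj}}-\sqrt{P_{kj}}\big)^2,\qquad \varepsilon=\frac hn+\mathbb E_*\min(1,h\ell).$$
For $T\in\{T_V,T_P\}$,
$$d_1(T)\le C\{(h\rho)^{-1/2}+\sqrt\varepsilon\},\qquad d_2(T)\le C\{(h\rho)^{-1/2}+\varepsilon\}.$$

**Theorem 4.2 (Berry–Esseen bounds without identifiability).** Under A and B, with the pilot of Section 2.2, for all $n,h,\rho$ and $T\in\{T_V,T_P\}$,
$$d_1(T)\le C\left\{\frac1{\sqrt{h\rho}}+\sqrt{\frac{h\Lambda}n}\right\},\qquad d_2(T)\le C\left\{\frac1{\sqrt{h\rho}}+\frac{h\Lambda}n\right\}.\tag{4.1}$$
In particular, the coverage probability of the Wilson-type interval
$$\{p\in[0,1]:\ h(\tilde P_{ij}-p)^2\le z_{1-\alpha/2}^2\,p(1-p)\}$$
differs from $1-\alpha$ by at most the second bound in (4.1).

For $\rho=1$, the first bound removes the term $h^{3/2}/n$ from (1.1), even without Assumption C. With C it also removes the logarithm. When the bounds tend to zero, $\tilde P_{ij}/P_{ij}\to1$ in probability, so AK's plug-in variance may be used as well.

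### 4.2 Root-$n$ confidence intervals

Let
$$\sigma^2=\frac{\dot f(\xi_i,\xi_j)^2}{\mathcal I(\xi_i)}+\frac{\dot f(\xi_j,\xi_i)^2}{\mathcal I(\xi_j)},$$
where a vertex in a flat block contributes zero. Put $\bar f=\iint f$ and $\tau^2=\sigma^2/(bt)+\bar f/b^2$. Then
$$\sigma^2\le\tau^2\le\frac b{b-1}\,\sigma^2+\frac1{b^2}.$$
Let $q_{b,\alpha}$ be the $(1-\alpha/2)$-quantile of Student's law with $b-1$ degrees of freedom.

**Theorem 4.3 (Exact asymptotic coverage without undersmoothing).** Assume A–C and $n\rho\to\infty$. For every fixed $b\ge2$,
$$\sqrt{\frac n\rho}\;\frac{\hat P_{ij}-P_{ij}}\tau\xrightarrow{d}N(0,1).$$
The interval $\mathrm{CI}=[\hat P_{ij}\pm q_{b,\alpha}\hat s]$ has length $O_{\mathbb P}(\gamma_n)$ and satisfies
$$\mathbb P(P_{ij}\in\mathrm{CI}\mid\xi)\xrightarrow{\mathbb P}1-\alpha.$$
Its unconditional coverage therefore also tends to $1-\alpha$. Moreover, for every $x>0$,
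$$\lim_{b\to\infty}\limsup_{n\to\infty}\mathbb P\left(\Big|\,|\mathrm{CI}|/\gamma_n-2z_{1-\alpha/2}\,\sigma\Big|>x\right)=0.$$

### 4.3 Optimality

Fix $K=L=1$, $\delta=0.2$ and $c_0=0.3$. Let $\mathcal F$ be either the class defined by A–C, with $\Lambda=1$, or the class defined by A and B, with $\Lambda=\log(e+\nu)$.

A *held-out rule* uses the graph, and possibly independent randomization, to select an $h$-set $\mathcal N\subset[n]\setminus\{i,j\}$. Given $(\xi,\mathcal N)$, the edges $A_{kj}$, $k\in\mathcal N$, must be independent with means $P_{kj}$. Both AK's rule and Definition 2.1 have this property.

**Theorem 4.4 (Lower bounds).** The procedures below may depend on $f$ and $\rho$.

1. Under A–C with $\nu\to\infty$, every estimator $\check P$ based on $A$ and $(\xi_k)_{k\ne i,j}$ satisfies
$$\mathbb E(\check P-P_{ij})^2\ge\gamma_n^2\{\mathbb E\sigma^2-o(1)\}.$$
2. For every $\zeta>0$ there are $c,\nu_0>0$ with the following property. If $\nu\ge\nu_0$, some $f\in\mathcal F$ satisfies
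$$\mathbb P\big(|\check P-P_{ij}|\ge c\gamma_n\sqrt\Lambda\big)\ge\tfrac12-\zeta$$
for every estimator based on $A$ and $(\xi_k)_{k\ne i}$. At this $f$, any interval with coverage at least $1-\alpha$ has length at least $c\gamma_n\sqrt\Lambda$ with probability at least $\frac12-\alpha-\zeta$.
3. For all sufficiently large $\nu$, every $h$ and every held-out rule,
$$\sup_{f\in\mathcal F}d_2(T_V)\ge c\min\left\{1,\ \frac1{\sqrt{h\rho}}+\frac{h\Lambda}n\right\}.$$

## 5. Discussion and extensions

### 5.1 Computational cost

The pilot of Section 2.2 integrates over all latent positions, and we give no polynomial-time algorithm for it. Proposition 4.1 also accepts cheaper pilots.

**Corollary 5.1 (Polynomial-time versions).** Let $\rho=1$ and $t=1/2$, and assume B. There are polynomial-time pilots for which Proposition 4.1 holds with

1. $\varepsilon=O(hn^{-2/3})$, if $f$ is Lipschitz on $[0,1]^2$;
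2. $\varepsilon=O(h\log n/n+n^{-c})$, under AK's Assumptions 2.1–2.3.

The first pilot recovers the range $h=o(n^{2/3})$ without identifiability or a lower Lipschitz bound. The second extends the range to $h=o(n/\log n)$ under AK's own assumptions.

### 5.2 Limitations

The results concern a prespecified pair. They give neither simultaneous coverage nor an extension of AK's theorem for pairs selected from the latent positions. Theorem 4.3 holds for each fixed graphon and has no convergence rate, whereas Theorem 4.2 is nonasymptotic and uniform.

### 5.3 Future work

We do not know whether Theorem 4.3 can be attained in polynomial time under A–C alone. We also leave open the optimal order of $d_1$, since our matching bounds concern $d_2$.

## Appendix A. Proofs of the information and risk results

Throughout the appendices, $(i,j)=(1,2)$, and $z_k$ is the index of the block containing $\xi_k$. If $p\le\rho$ and $H=(\sqrt q-\sqrt p)^2$, then
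$$|q-p|\le2\sqrt{\rho H}+H,\qquad q\le2\rho+2H,\qquad (q\wedge\rho-p)^2\le4\rho H.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

Round the interior block endpoints up to $\Gamma$. Let $\psi$ map each nonempty rounded interval affinely onto the corresponding block. It moves points by at most $n^{-2}$, so $\|f(\psi,\psi)-f\|_2^2\le Cn^{-2}$.

On each product of two blocks, rescaled to the unit square, $f$ is Lipschitz. Its cosine coefficients therefore satisfy $\sum\omega_{pq}\theta_{pq}^2\le C$, where $\omega_{pq}=1+p^2+q^2$. Let $R(M)$ be the part of this sum with $\max(p,q)\ge M$, maximized over the products. Then $R(M)\le C$ and $R(M)\to0$.

Consider the prior draw with the rounded cut points, a given $M\le n$, and $r=\lceil1/\delta\rceil$. Let $\rho'$ be $\rho$ rounded up to $\Gamma$, and let $k_{pq}$ be $n\theta_{pq}$ rounded toward zero. Symmetrization and truncation do not increase the distance to $f$, so
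$$\|f-f'\|_2^2\le C\{M^2/n^2+R(M)/M^2\}.$$
Hölder's inequality gives
$$\sum_{p,q<M}|k_{pq}|^{1/2}\le\sqrt n\Big(\sum\omega_{pq}\theta_{pq}^2\Big)^{1/4}\Big(\sum_{p,q<M}\omega_{pq}^{-1/3}\Big)^{3/4}\le CM\sqrt n.$$
Since $-\log\varpi(k)\le C(1+|k|^{1/2})$, the prior mass $\pi'$ of this draw satisfies $-\log\pi'\le C(\log n+M^2+M\sqrt n)$.

The mixture $\mathbb M$ dominates $\pi'$ times the graph law of this draw. Also $\mathrm{kl}(\rho f,\rho'f')\le C\{(f-f')^2+n^{-2}\}$. Comparing the joint laws of $(\xi,A)$ and applying data processing, we obtain
$$\mathrm{KL}(\mathbb P_A\|\mathbb M)\le C\{\log n+M^2+M\sqrt n+n^2R(M)/M^2\}.$$
Take $M=\lceil x\sqrt n\rceil$. The choice $x=1$ proves the first claim. Letting $n\to\infty$ and then $x\to0$ proves the second. ∎

### A.2 Proof of Lemma 3.2

Let $J^l$ be the mutual information conditional on $\xi_0\in I_l$. By the chain rule,
$$\sum_l|I_l|J^l\le J_s(m)\le\log K+\sum_l|I_l|J^l.$$
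On a flat block, $J^l=0$.

Write $p_u$ for the density of $X$ given $\xi_0=u$. Within any block, $\mathrm{KL}(p_u\|p_{u'})\le C\lambda(u-u')^2$. Cut the block into $\lceil\sqrt\lambda\rceil$ equal cells. The cell index has entropy $\log\lceil\sqrt\lambda\rceil$. Given the cell, the remaining information is at most the mean divergence from the law at its midpoint, which is bounded. Thus
$$J^l\le\tfrac12\log\lambda+C.\tag{A.2}$$

Now let the block be smooth, with uniform law $\mu$. Independence and Assumption C give
$$\int\sqrt{p_up_{u'}}\le\exp\{-sm\rho c_0^2(u-u')^2/8\}\le Ce^{-2c_1\lambda(u-u')^2},\qquad c_1=c_0^2/16.$$
Draw $\tilde u$ from the kernel $q(du'\mid X)\propto\sqrt{p_{u'}(X)}\,\mu(du')$, and write $u=\xi_0$. Jensen's inequality gives
$$
\begin{aligned}
c_1\lambda\,\mathbb E(u-\tilde u)^2
&\le\mathbb E\log\int e^{c_1\lambda(u-u')^2}q(du'\mid X)\\
&=\mathbb E\log\int e^{c_1\lambda(u-u')^2}\sqrt{\frac{p_{u'}(X)}{p_u(X)}}\,\mu(du')+\mathbb E\log\frac{dq(\cdot\mid X)}{d\mu}(u).
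\end{aligned}
$$
By Jensen's inequality in $X$ and the affinity bound, the first term is at most $C-\frac12\log\lambda$. The second is at most $J^l$, because the true posterior maximizes it. Hence
$$0\le c_1\lambda\,\mathbb E(u-\tilde u)^2\le J^l-\tfrac12\log\lambda+C.$$
This proves the lower bound on $J^l$. With (A.2) it also gives $\mathbb E(u-\tilde u)^2\le C/\lambda$, and the posterior mean does at least as well. ∎

### A.3 Proof of Theorem 3.3

It suffices to treat $Q=Q^{(1)}_{12}$. Let $Y_s$ record the set $F=\{e:U_e<s\}$ and the edges $A_F$. Let $Y_s^-$ omit the pair $\{1,2\}$. For a function $W$ of $\xi$, define the oracle predictors
$$P^\circ=\mathbb E[P_{12}\mid Y_t^-,t],\qquad P^W=\mathbb E[P_{12}\mid Y_t^-,t,W].$$
They are also the corresponding conditional probabilities of $A_{12}=1$.

For any set function $\varphi$,
$$\frac d{ds}\mathbb E\varphi(F)=\sum_e\mathbb E\big[\varphi(F\cup\{e\})-\varphi(F\setminus\{e\})\big].$$
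First let $\varphi(F)$ be the divergence between the laws of $A_F$ under $\mathbb P_A$ and $\mathbb M$. By the chain rule, each summand is the mean Bernoulli divergence between the two predictions of $A_e$. The summands are equal by exchangeability. Integrating over $[t_0,t_1]$ yields
$$\mathbb E\,\mathrm{kl}(P^\circ,Q)\le Cn^{-2}\,\mathrm{KL}(\mathbb P_A\|\mathbb M).\tag{A.3}$$

Next let $\varphi(F)=\mathrm{MI}(W;A_F)$. The summands are again nonnegative. Suppose that $W$ treats at least $n/2$ vertices, including $1$ and $2$, symmetrically. Keeping only pairs of these vertices gives
$$\mathbb E\,\mathrm{kl}(P^W,P^\circ)\le Cn^{-2}\{\mathrm{MI}(W;Y_{t_1})-\mathrm{MI}(W;Y_{t_0})\}.\tag{A.4}$$

For a nonempty set $D\subset[n]$, independence of the positions implies
$$\mathrm{MI}(\xi_D;Y_s)=\sum_{k\in D}\mathrm{MI}\big(\xi_k;\,Y_s,(\xi_l)_{l\in D,\,l<k}\big).$$
Revealing all other positions bounds each term from above. Discarding all edges except those from $k$ to earlier members of $D$ bounds it from below. Therefore
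$$\sum_{m=0}^{|D|-1}J_s(m)\le\mathrm{MI}(\xi_D;Y_s)\le|D|\,J_s(n-1).\tag{A.5}$$
We have $(1+t_1n\rho)/(1+t_0m\rho)\le Cn/(m+1)$ for $m<n$. Under C, Lemma 3.2 and (A.5) thus give
$$\mathrm{MI}(\xi_D;Y_{t_1})-\mathrm{MI}(\xi_D;Y_{t_0})\le C|D|\log\frac{en}{|D|}.\tag{A.6}$$

Take $W=\xi$, so that $P^W=P_{12}$. The right side of (A.4) is at most $C\Lambda/n$. This follows from (A.6) under C, and from (A.5) and Lemma 3.2 otherwise. Combine this with (A.3), Lemma 3.1 and the triangle inequality for square roots. ∎

### A.4 Proof of Theorem 3.4

We treat the first fold and omit its index. By passing to subsequences, we may assume that $\rho$ converges. Define
$$w(u,v)=\frac1{\mathcal I(u)}\,\frac{\dot f}{f(1-\rho f)}(u,v)$$
for $u$ in a smooth block, and $w=0$ otherwise. Outside a null set, $g$ and $w$ are bounded and converge uniformly with $\rho$. For almost every $u$ in a smooth block, $\int w\dot f\,dv=1$.

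Fix $\epsilon\in(0,1/2)$ and a set $D\subset[n]\setminus\{1,2\}$ of size $\lfloor\epsilon n\rfloor$. We reveal the positions in $D$ and all remaining block labels:
$$W=(\xi_D,(z_k)_{k\notin D}).$$

**Step 1: the revealed variables have little effect.** Let $\iota=\mathrm{MI}(z_k;f(\xi_k,\cdot))\le\log K$, where the slice is viewed in $L^2$. Given $\xi_k$, the law of $Y_s$ and the other positions depends only on this slice. The chain rule used for (A.5) therefore gives
$$\sum_{k\notin D}\mathrm{MI}(z_k;Y_s,\xi_D)\le\mathrm{MI}\big((z_k)_{k\notin D};Y_s\mid\xi_D\big)\le(n-|D|)\,\iota.$$
The terms on the left are equal. For each $p$, the statistic
$$\frac1{t_0\rho|D|}\sum_{l\in D}\mathbf 1\{U_{kl}<t_0\}A_{kl}\,\phi_p(\xi_l)$$
estimates $\langle f(\xi_k,\cdot),\phi_p\rangle$ with mean squared error $O(1/(\epsilon\nu))$. These coefficients determine the slice. Mutual information is lower semicontinuous under weak convergence on $[K]\times\mathbb R^{\mathbb N}$, so data processing gives $\liminf\mathrm{MI}(z_k;Y_{t_0},\xi_D)\ge\iota$.

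The block labels thus contribute $o(n)$ to the increment in (A.4). By (A.3), (A.4), (A.6) and the second part of Lemma 3.1,
$$\limsup_n\;n\,\mathbb E\big(\sqrt Q-\sqrt{P^W}\big)^2\le C\epsilon\log(e/\epsilon).\tag{A.7}$$

In Steps 2 and 3 we fix $t$ and write $\mathcal G=\sigma(Y_t^-,W)$.

**Step 2: a one-step estimator for the oracle.** For $k\notin D$, let $X_k$ consist of $z_k$ and the part of $Y_t^-$ between $k$ and $D$. Given $\xi_D$, the pairs $(\xi_k,X_k)$ are independent and identically distributed. Put $\check\xi_k=\mathbb E[\xi_k\mid X_k,\xi_D]$. On smooth blocks its mean squared error is $O(1/(\epsilon\nu))$ by Lemma 3.2.

Let $D'=[n]\setminus(D\cup\{1,2\})$. For $k\in D'$, set $\Omega_k=\mathbf 1\{U_{1k}<t\}$, $w_k=w(\xi_1,\xi_k)$, and
$$\hat w_k=\mathbb E[w_k\mid X_1,X_k,\xi_D],\qquad \hat f_k=\mathbb E[f(\check\xi_1,\xi_k)\mid X_1,X_k,\xi_D].$$
We claim that
$$\mathbb E(\hat w_k-w_k)^2\to0,\qquad \mathbb E\{\hat f_k-f(\xi_1,\xi_k)\}^2\to0.\tag{A.8}$$
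The function $w$ is constant in either coordinate along a flat block. It can be approximated in $L^2$ by bounded functions that share this property and are continuous on each product of blocks. Substituting $(\check\xi_1,\check\xi_k)$ into such a function is consistent. Since conditional expectation minimizes squared error, the first limit follows. The second follows by comparison with $f(\check\xi_1,\check\xi_k)$.

Define
$$\hat\xi_1=\check\xi_1+\frac{\sum_{k\in D'}\Omega_k\hat w_k(A_{1k}-\rho\hat f_k)}{t\rho|D'|},\qquad \eta_1=\frac{\sum_{k\in D'}\Omega_kw_k(A_{1k}-P_{1k})}{t\rho|D'|}.$$
Work on the event that $\xi_1$ lies in a smooth block. The difference between the two summands is
$$\Delta_k=\Omega_k\big[(\hat w_k-w_k)(A_{1k}-P_{1k})+\rho\hat w_k\{f(\xi_1,\xi_k)-\hat f_k\}\big].$$
Given $\mathcal K=\sigma(\xi_D,\xi_1,X_1)$, these variables are independent and identically distributed. By (A.8), $\mathbb E\Delta_k^2=o(\rho)$. Their conditionally centered sum, divided by $t\rho|D'|$, is thus $o(\nu^{-1/2})$ in $L^2$.

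Adding $\xi_1$ to the conditioning does not change $\hat f_k$. Consequently,
$$
\begin{aligned}
\frac{\mathbb E[\Delta_k\mid\mathcal K]}{t\rho}
&=\mathbb E\big[\hat w_k\{f(\xi_1,\xi_k)-f(\check\xi_1,\xi_k)\}\mid\mathcal K\big]\\
&=(\xi_1-\check\xi_1)\{1+o_{\mathbb P}(1)\}.
\end{aligned}
$$
The last equality uses (A.8), the almost everywhere $L^2$ differentiability of the slices, and $\int w\dot f\,dv=1$. The $o_{\mathbb P}(1)$ term is bounded, by Assumption A. It follows that
$$\hat\xi_1-\xi_1=\eta_1+o_{\mathbb P}(\nu^{-1/2}),$$
with all terms of order $\nu^{-1/2}$ in $L^2$ for fixed $\epsilon$. On a flat block, $\eta_1=0$ and $\hat\xi_1=\check\xi_1$ has the same profile as $\xi_1$.

Construct $\hat\xi_2$ and $\eta_2$ in the same way. Extend $f$ from $I_{z_1}\times I_{z_2}$ to the plane by continuity and nearest-point projection. Using this extension, put $\check P=\rho f(\hat\xi_1,\hat\xi_2)$, which is $\mathcal G$-measurable. Also put
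$$\Xi'=\rho\{\dot f(\xi_1,\xi_2)\eta_1+\dot f(\xi_2,\xi_1)\eta_2\}.$$
By Rademacher's theorem, $f$ is almost surely differentiable at $(\xi_1,\xi_2)$. Hence $(\check P-P_{12}-\Xi')/\gamma_n\to0$ in probability. This ratio is bounded in $L^2$, so
$$\mathbb E|\check P-P_{12}-\Xi'|=o(\gamma_n).\tag{A.9}$$
The sum $\Xi'$ is obtained from $\Xi$ by omitting $D$ and replacing $n$ with $|D'|$. Comparing variances gives, for large $n$,
$$\mathbb E(\Xi-\Xi')^2\le C\epsilon\gamma_n^2.\tag{A.10}$$

**Step 3: the score term has negligible conditional mean.** Let $\tilde g(u,v)$ be a $C^1$ function whose support in $u$ is a compact subset of the smooth blocks. Given $\mathcal G$ and $(\xi_k)_{k\ne1}$, the density of $\xi_1$ on its block is Lipschitz, with logarithmic derivative $S_1$. Integration by parts and the tower property give
$$\mathbb E[\tilde g(\xi_1,\xi_2)S_1\mid\mathcal G]=-\mathbb E[\partial_u\tilde g(\xi_1,\xi_2)\mid\mathcal G].$$
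Since $\mathbb ES_1^2\le C\nu$,
$$\mathbb E\big|\mathbb E[g(\xi_1,\xi_2)S_1\mid\mathcal G]\big|\le\|\partial_u\tilde g\|_\infty+C\sqrt\nu\,\|g-\tilde g\|_2.$$
Such functions $\tilde g$ approximate the limit of $g$ in $L^2$, so the left side is $o(\sqrt\nu)$. The same holds at vertex $2$. As $\sqrt\nu/n=\gamma_n$,
$$\mathbb E\big|\mathbb E[\Xi\mid\mathcal G]\big|=o(\gamma_n).\tag{A.11}$$

**Step 4: conclusion.** Let $\mathcal R=\check P-P_{12}-\Xi$. Because $\check P$ is $\mathcal G$-measurable,
$$P^W-P_{12}-\Xi=\mathcal R-\mathbb E[\mathcal R\mid\mathcal G]-\mathbb E[\Xi\mid\mathcal G].$$
By (A.9)–(A.11), its $L^1$ norm is at most $\{C\sqrt\epsilon+o(1)\}\gamma_n$ for each $t$. Truncate, integrate over $t$ by the reverse Fatou lemma, and apply (A.7) and (A.1). This gives
$$\limsup_n\mathbb E\min\{1,|Q-P_{12}-\Xi|/\gamma_n\}\le C\sqrt{\epsilon\log(e/\epsilon)}.$$
Neither the left side nor $C$ depends on $\epsilon$. Let $\epsilon\to0$. ∎

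## Appendix B. Proofs of the inference results

### B.1 Proofs of Proposition 4.1 and Theorem 4.2

We may assume $h\rho\ge1$. Abbreviate $p_k=P_{kj}$, $Q_k=Q_{kj}$ and $H_k=(\sqrt{Q_k}-\sqrt{p_k})^2$. For an interior candidate $k$ of rank $r$, let $\mathcal W_k$ be the $2h$ other candidates within rank distance $h$. Put
$$G_k=H_k+\frac1h\sum_{l\in\mathcal W_k}H_l,\qquad O_k=Q_{(r+h)}\wedge\rho-Q_{(r-h)}\wedge\rho.$$
Set both quantities to zero for other candidates. Each candidate, and each gap between consecutive candidates, belongs to at most $2h$ windows. Thus
$$\sum_kG_k\le3(n-1)\ell,\qquad\sum_kO_k\le2h\rho.$$
At most $2h$ candidates are not interior.

Given $t$, withholding the target amounts to conditioning the symmetric experiment on $i\in\mathcal C$. This event has probability $1-t\ge1/2$. Hence every nonnegative equivariant array $(X_k)$ satisfies
$$\mathbb EX_i\le\frac2{n-1}\,\mathbb E_*\sum_{k\in\mathcal C}X_k.$$
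Let $\mathcal E$ be the event that $i$ is interior and $hG_i\le1$. The preceding bounds give
$$\mathbb P(\mathcal E^c)+\mathbb E[hG_i\mathbf 1_{\mathcal E}]+\mathbb EO_i\le C\varepsilon.\tag{B.1}$$

**Bias.** Work on $\mathcal E$. The pilot means of the $h+1$ sets in Definition 2.1 begin at or above $Q_i$ and end at or below it. Consecutive sets differ by one exchange. By (A.1), the selected mean is therefore within
$$h^{-1}\max_{k\in\mathcal W_i}Q_k\le2\rho/h+2G_i$$
of $Q_i$. Let $\bar p=h^{-1}\sum_{k\in\mathcal N}p_k$ and $B=\bar p-p_i$. Another use of (A.1), with Cauchy–Schwarz, gives $|B|\le2\rho/h+4\sqrt{\rho G_i}+3G_i$. Since $\sqrt{h/\rho}\le h$,
$$\sqrt{h/\rho}\,|B|\le2(h\rho)^{-1/2}+7\sqrt{hG_i}\le9.\tag{B.2}$$

**Variance.** We have $hV_{ij}=\bar p(1-\bar p)-h^{-1}\sum_{k\in\mathcal N}(p_k-\bar p)^2$. By (A.1),
$$\frac1h\sum_{k\in\mathcal N}(p_k-\bar p)^2\le\frac1h\sum_{k\in\mathcal N}(p_k-Q_i\wedge\rho)^2\le8\rho G_i+2\rho O_i.$$
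Every $p_k(1-p_k)$ lies in $[\delta^2\rho,\rho]$. Using (B.2), we obtain
$$\left|\frac{hV_{ij}}{p_i(1-p_i)}-1\right|\le C\{(h\rho)^{-1/2}+G_i+O_i\}.\tag{B.3}$$

**Normal approximation.** Condition on $\xi$, the auxiliary randomization and the edges in $F_1$. On $\mathcal E$, the averaged edges lie outside $F_1$ and remain independent. The third absolute central moment of a Bernoulli variable is at most its variance. By the Berry–Esseen theorem (Petrov, 1975), the conditional law of $T$ is within $C(h\rho)^{-1/2}$ of $N(\mu,s^2)$ in Kolmogorov distance.

Here $|\mu|\le C\sqrt{h/\rho}\,|B|$, and $s^2\in[\delta^2,\delta^{-2}]$ is either $1$ or the ratio in (B.3). For this normal law,
$$d_1\le C(|\mu|+|s^2-1|),\qquad d_2\le C(\mu^2+|s^2-1|).$$
The second inequality holds because the probability of $[-x,x]$ is even in $\mu$ and has uniformly bounded second derivative. Taking expectations and using (B.1)–(B.3) proves the proposition.

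The pilot of Section 2.2 is equivariant. Theorem 3.3 gives
$$\mathbb E_*\ell=\mathbb E_*[\mathbf 1\{i\in\mathcal C\}H_i]\le\mathbb EH_i\le C\Lambda/n,$$
which proves (4.1). The stated interval covers exactly when $|T_P|\le z_{1-\alpha/2}$. ∎

### B.2 Proof of Theorem 4.3

Realize $\xi_1,\xi_2,\dots$ and $t$ on one probability space. A variance calculation gives $\hat\rho/\rho\to\bar f$ in probability. It suffices to prove the claims along a further subsequence of any subsequence. We may therefore assume that $\rho$ converges. We may also assume that the convergence of $\hat\rho/\rho$ and Theorem 3.4 hold in conditional probability for almost every $(\xi,t)$.

Given $(\xi,t)$, the vector $(\Xi_a/\gamma_n)_{a\le b}$ is a sum of independent centered vectors, one for each pair $\{1,k\}$ or $\{2,k\}$ with $k\ge3$. Each has norm $O(\nu^{-1/2})$. The coordinates are uncorrelated because the folds are disjoint. By the strong law, each coordinate has variance $\sigma^2/t+o(1)$.

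The Lindeberg theorem now shows that $(R_a-P_{12})/\gamma_n$, $a\le b$, are conditionally asymptotic to independent centered normal variables. Their common variance is
$$\sigma^2/t+\bar f/b=b\tau^2\ge\delta/b.$$
Taking their mean proves the normal limit. By the continuous mapping theorem, $(\hat P_{12}-P_{12})/\hat s$ converges conditionally to Student's law with $b-1$ degrees of freedom. Integrating over $t$ proves the coverage claim.

Finally, $\hat s^2/(\gamma_n^2\tau^2)$ converges in law to $\chi^2_{b-1}/(b-1)$. Since $\sigma$ is bounded, both claims about length follow. ∎

### B.3 Proof of Corollary 5.1

In the symmetric experiment, setting unobserved edges to zero gives a graph with graphon $f/2$. Also $(\sqrt Q-\sqrt P)^2\le(Q-P)^2/\delta$.

For part 1, Xu (2018) shows that singular value thresholding has mean squared error $O(n^{-2/3})$ per entry for a Lipschitz graphon observed at a constant sampling rate. The estimator is equivariant, so $\mathbb E_*\ell=O(n^{-2/3})$.

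For part 2, put $r_n=\sqrt{\log n/n}$ and
$$D_2(u,u')=\operatorname*{ess\,sup}_v\left|\int\{f(u,x)-f(u',x)\}f(x,v)\,dx\right|.$$
Apply AK's Theorem 3.2(1) to $f/2$. With probability $1-O(n^{-c})$, all their empirical two-hop distances are within $Cr_n$ of $D_2/4$. Maximizing over the deleted vertex gives an equivariant dissimilarity with the same property.

Choose $\lceil\sqrt n\rceil$ centers by farthest-point selection, with a random start and random ties. Assign each vertex to a nearest center. Among any $\lceil\sqrt n\rceil+1$ vertices, two lie in one block within distance $C/\sqrt n$, so every cluster has radius $O(r_n)$. AK's assumptions imply $\sup_v|f(u,v)-f(u',v)|\le CD_2(u,u')$. Thus $P$ varies by $O(r_n)$ on each pair of clusters.

Let $Q$ be twice the average of the thinned graph over each pair of clusters, truncated to $[0,1]$. Let $\mathbf e$ be the conditionally centered edge vector. For a fixed projection $\Pi$ of rank $d$ and a standard normal vector $Z$, Hoeffding's lemma gives
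$$\mathbb Ee^{\|\Pi\mathbf e\|^2}=\mathbb Ee^{\sqrt2\langle\Pi Z,\mathbf e\rangle}\le\mathbb Ee^{\|\Pi Z\|^2/4}=2^{d/2}.$$
There are at most $n^n$ clusterings, each with $d\le4n$. A union bound gives $\sum_e(Q_e-P_e)^2=O(n\log n)$ with probability $1-O(n^{-c})$. Averaging over the column $j$ completes the proof. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 4.4(1)

This is a van Trees argument (Gill and Levit, 1995). We may assume that $\check P\in[0,1]$, that $\rho$ converges, and that $\mathbb E\sigma^2$ has a positive limit. Let $S_1,S_2$ be the scores from all edges. Take $\tilde g$ as in Step 3 of Appendix A.4, and put
$$\Psi=\tilde g(\xi_1,\xi_2)S_1+\tilde g(\xi_2,\xi_1)S_2+\partial_u\tilde g(\xi_1,\xi_2)+\partial_u\tilde g(\xi_2,\xi_1).$$
Integration by parts and conditional independence give
$$\mathbb E[(\check P-P_{12})\Psi]=2\rho\iint\tilde g\dot f,\qquad \mathbb E\Psi^2=2\nu\iint\tilde g^2\,\mathcal I+O(1).$$
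At $\tilde g=g$, both integrals equal $\mathbb E\sigma^2/2$. Apply Cauchy–Schwarz, let $n\to\infty$, and then let $\tilde g$ approach the limit of $g$ in $L^2$. ∎

### C.2 Proof of Theorem 4.4(2)

For $\Lambda=1$, take $f(u,v)=0.2+0.3(u+v)$. Fix the other positions and compare $\xi_1=u$ with $\xi_1=u+s$, where $s=x/\sqrt\nu$. The targets differ by $0.3\rho s$. By Pinsker's inequality, the two graph laws are within $Cx$ in total variation.

The two probabilities of an error below $0.15\rho s$ thus sum to at most $1+Cx$. Integrating over $u\in[0,1-s]$ gives
$$\mathbb P(|\check P-P_{12}|<0.15x\gamma_n)\le\tfrac12+Cx+s.$$
A small $x$ proves the claim.

For the logarithmic case, choose a power of two $m\in[\nu^{1/4},2\nu^{1/4})$. Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of order $m$. Define
$$\chi(u,v)=\mathsf H_{\lceil mu\rceil,\lceil mv\rceil}\sin(2\pi mu)\sin(2\pi mv),\qquad f=\tfrac12+\beta\chi,\qquad \beta^2=\frac{\log\nu}{32\nu}.$$
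The function $\chi$ vanishes on cell boundaries. The Lipschitz constant of $f$ is at most $2\pi m\beta$, so $f\in\mathcal F$ for large $\nu$.

Let $\vartheta=\operatorname{sign}\chi$ and $\mathcal G=\sigma(A,\xi_2,\dots,\xi_n)$. Change measure so that the edges at vertex $1$ are independent Bernoulli$(\rho/2)$ variables. Cauchy–Schwarz then gives
$$\Big(\mathbb E\big|\mathbb E[\vartheta(\xi_1,\xi_2)\mid\mathcal G]\big|\Big)^2\le\iint\mathbb E\Big[\vartheta(u,\xi_2)\vartheta(u',\xi_2)\prod_{k\ge2}\{1+y\,\chi(u,\xi_k)\chi(u',\xi_k)\}\Big]du\,du',$$
where $y=2\rho\beta^2/(1-\rho/2)\le4\rho\beta^2$.

Suppose that $u$ and $u'$ lie in different cells. Then their $\chi$-slices are orthogonal, and so are their $\vartheta$-slices. The integrand is therefore at most $y$. The remaining pairs $(u,u')$ have measure $1/m$, and their integrand is at most $e^{ny}\le\nu^{1/8}$. The right side is thus at most $y+\nu^{-1/8}$, which tends to zero as $\nu\to\infty$.

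Every estimator consequently guesses the sign of $P_{12}-\rho/2$ incorrectly with probability at least $\frac12-o(1)$. When it does, its error is at least $\rho\beta|\chi(\xi_1,\xi_2)|$. The law of $|\chi(\xi_1,\xi_2)|$ does not depend on $m$ and has no atom at zero. Since $\rho\beta\asymp\gamma_n\sqrt{\log\nu}$, the claim follows.

For intervals, apply the result to the midpoint. ∎

### C.3 Proof of Theorem 4.4(3)

Put $x_1=\min\{1,(h\rho)^{-1/2}\}$ and $x_2=\min\{1,h\Lambda/n\}$.

For $f\equiv1/2$, the variable $h\tilde P_{12}$ is Binomial$(h,\rho/2)$. By Chebyshev's inequality it has an atom of mass at least $cx_1$. Hence $d_2(T_V)\ge cx_1$.

Now take the graphon from part 2 with $\zeta=1/4$. The neighborhood mean $h^{-1}\sum_{k\in\mathcal N}P_{k2}$ is an estimator based on $A$, $\xi_2,\dots,\xi_n$ and independent randomization. Since $V_{12}\le\rho/h$, the standardized bias $\mu$ satisfies $\mu^2\ge ch\Lambda/n$ with probability at least $1/4$. Moreover,
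$$\Phi(1-\mu)-\Phi(-1-\mu)\le2\Phi(1)-1-c\min(1,\mu^2).$$
The Berry–Esseen theorem, conditional on $(\xi,\mathcal N)$, gives $d_2(T_V)\ge cx_2-Cx_1$.

The larger of the two lower bounds is at least a constant multiple of $x_1+x_2$. ∎
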